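# Classical secrecy determines the quantum capacity of a class of non-degradable channels

Claude

*Autonomous unpublished manuscript*

**Quantum communication has long been compared with secret communication over a classical wiretap channel. The secrecy capacity has a one-letter formula, whereas the quantum capacity in general requires unboundedly many channel uses. We turn the comparison into an equality for two families of qubit-input channels: flagged mixtures of dephasing channels about a common axis and their complements, and loss conditioned on a weak measurement in a fixed basis. For every member, the quantum capacity with symmetric side channels equals the secrecy capacity of the classical channel obtained by sending two orthogonal states. Up to a factor of two, every binary-input secrecy capacity arises in this way. If the classical receiver is more capable than the eavesdropper, the unassisted quantum capacity takes the same value. This determines the capacity of the complementary dephrasure channel wherever its hashing rate is non-negative, including a region where the environment has positive quantum capacity and the private capacity exceeds the quantum capacity. Some restriction is necessary: as the noiseless branch of this channel becomes rare, its capacity exceeds its coherent information by an exponentially large factor.**

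## Introduction

The quantum capacity of a channel is the regularization of its coherent information [1]. The regularization cannot be dropped [2], and a second channel of zero capacity can change the answer [3]. Exact values are therefore scarce.

Most known values come from comparing the receiver with the environment. The coherent information is additive for degradable channels [4], and under weaker orders which still force the environment to have zero quantum capacity [5–8]. Some further channels reduce to degradable ones [7, 9], and the platypus channels were treated through a spin alignment conjecture [10]. Very recently, additivity was proved for all channels with sufficiently low noise [11–13].

The classical counterpart is fully understood. Csiszár and Körner gave a one-letter formula for the secrecy capacity of every wiretap channel [14]. Smith, Smolin and Winter found a similar formula for the quantum capacity assisted by symmetric side channels [15], and Brandão and Oppenheim developed the parallel [16]. That formula optimizes over quantum systems of unbounded dimension, which makes it difficult to evaluate.

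Nema, Maity, Strelchuk and Elkouss [17] used the complement of the dephrasure channel [18, 19] to show that one-way and two-way capacities can move in opposite directions. They computed its one-way capacity in a degradable range, bounded it elsewhere, and exhibited a classical wiretap channel with analogous behaviour.

Here we show that a classical wiretap channel gives exact capacities of this channel well outside the degradable range. The statement holds for two families of qubit channels. We prove that, in both families, arbitrary quantum side information acts on the relevant entropies like classical side information. The unbounded optimization then becomes the one solved by Csiszár and Körner.

## Results

All Hilbert spaces and alphabets are finite. We write $H$ for the von Neumann entropy and $h$ for the binary entropy, both in bits, and put $x*p=x(1-p)+p(1-x)$. A channel $\mathcal N$ has input $A$ and output $B$, held by Bob. Its complement $\overline{\mathcal N}$ has output $E$, held by Eve. The symbol $\oplus$ places outputs in orthogonal blocks.

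The coherent information is $I_c(\mathcal N,\rho)=H(B)-H(E)$, and $I_c(\mathcal N)$ is its maximum over inputs. Its value at the maximally mixed input is the hashing rate. The quantum and private capacities [1] and the capacity with symmetric side channels [15] are

$$
\begin{aligned}
\mathcal Q(\mathcal N)&=\sup_n \tfrac1n I_c(\mathcal N^{\otimes n}),\\
\mathcal P(\mathcal N)&=\sup_n \tfrac1n\max\,[I(U;B^n)-I(U;E^n)],\\
\mathcal Q_{ss}(\mathcal N)&=\sup_{n,\mathcal S}\tfrac1n I_c(\mathcal N^{\otimes n}\otimes\mathcal S).
\end{aligned}
$$

Here $U$ labels an input ensemble. The channel $\mathcal S$ is symmetric, meaning that the joint output of its dilation is invariant under exchanging Bob and Eve. Such channels are antidegradable and have zero capacity. An example takes two systems of dimension $d$ and gives Bob one of them at random:

$$
\mathcal S_d(\omega_{T_1T_2})=\tfrac12\omega_{T_1}\oplus\tfrac12\omega_{T_2}.
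$$

**Two families of channels.—** The isometry $\sqrt{1-p}\,I\otimes|0\rangle+\sqrt p\,\sigma_z\otimes|1\rangle$ defines the dephasing channel $\mathcal D_p(\rho)=(1-p)\rho+p\,\sigma_z\rho\sigma_z$ and its complement $\overline{\mathcal D}_p$. A channel of *type I* has the form

$$
\mathcal N=\bigoplus_k a_k\,\mathcal D_{p_k}\ \oplus\ \bigoplus_l b_l\,\overline{\mathcal D}_{q_l},\tag{1}
$$

where the weights $a_k,b_l$ together form a probability distribution. Its signal states are $|e_0\rangle=|+\rangle$ and $|e_1\rangle=|-\rangle$. Since $\mathcal D_0$ is the identity and $\overline{\mathcal D}_0$ is an erasure, this family contains the dephrasure channel and its complement.

For *type II*, take a classical channel $w(m|i)$ with $i\in\{0,1\}$, and divide its outcomes into two sets $\mathcal M_B$ and $\mathcal M_E$. With $K_m=\mathrm{diag}[\sqrt{w(m|0)},\sqrt{w(m|1)}]$, set

$$
\mathcal N(\rho)=\bigoplus_{m\in\mathcal M_B}K_m\rho K_m\ \oplus\bigoplus_{m\in\mathcal M_E}\mathrm{Tr}(K_m\rho K_m).\tag{2}
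$$

Both parties learn the outcome of a weak measurement, and the outcome decides who receives the qubit. The signal states are $|e_i\rangle=|i\rangle$. This family contains polarization-dependent loss [20] and the channels studied near their zero-capacity threshold in [21].

In either family the outputs of the two signal states commute, both for Bob and for Eve. Sending $|e_X\rangle$ thus defines a classical wiretap channel with outputs $Y$ for Bob and $Z$ for Eve. For $\Pr(X=1)=x$, let $\rho_x=(1-x)|e_0\rangle\langle e_0|+x|e_1\rangle\langle e_1|$ and

$$
F(x)=I(X;Y)-I(X;Z)=I_c(\mathcal N,\rho_x).
$$

The second equality holds because a pure input gives Bob and Eve equal entropies. The secrecy capacity of this wiretap channel is [14]

$$
C_s(\mathcal N)=\max_{U-X-YZ}[I(U;Y)-I(U;Z)]=\max_{0\le x\le1}\,[F(x)-\check F(x)],\tag{3}
$$

where $\check F$ is the largest convex function below $F$.

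**Theorem 1.** *Every channel $\mathcal N$ of type I or II satisfies*

$$
\mathcal Q(\mathcal N)\le\mathcal Q_{ss}(\mathcal N)=C_s(\mathcal N)\le\mathcal P(\mathcal N)\le 2C_s(\mathcal N).
$$

*For type I, one fixed side channel suffices: $\mathcal Q(\mathcal N\otimes\mathcal S_4)=C_s(\mathcal N)$.*

In classical terminology, Bob is *more capable* than Eve if $F\ge0$ on $[0,1]$. Under this condition no assistance is needed.

**Theorem 2.** *If $\mathcal N$ is of type I or II and $F\ge0$, then*

$$
\mathcal Q(\mathcal N)=I_c(\mathcal N)=C_s(\mathcal N)=\max_xF(x).
$$

*The quantum capacity is additive on tensor products of such channels, and is unchanged by tensoring with an antidegradable channel.*

The hypothesis concerns mixtures of two states on one channel use. It is strictly weaker than the quantum more-capable condition of [5], which requires $\mathcal Q(\overline{\mathcal N})=0$.

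Every binary-input wiretap channel is covered, up to a factor of two. Given its marginals $W_B(y|i)$ and $W_E(z|i)$, let $\mathcal M_B$ be Eve's alphabet with $w=\frac12W_E$, and let $\mathcal M_E$ be Bob's alphabet with $w=\frac12W_B$. The resulting type II channel has $F=\frac12[H(X|Z)-H(X|Y)]$, evaluated on the original wiretap channel. Its $\mathcal Q_{ss}$ is therefore half the original secrecy capacity. So is its $\mathcal Q$, if the original receiver is more capable.

**The complementary dephrasure channel.—** The channel of [17] is $\mathcal N_{\lambda,p}=(1-\lambda)\,\mathrm{id}\oplus\lambda\,\overline{\mathcal D}_p$. It is of type I, with

$$
F(x)=(1-\lambda)h(x)-\lambda\,[h(x*p)-h(p)].\tag{4}
$$

Its hashing rate is $F(\frac12)=1-\lambda(2-h(p))$. Define

$$
\lambda_1=\frac1{1+(1-2p)^2},\qquad \lambda_2=\frac1{2-h(p)}.
$$

**Theorem 3.** *Let $0<p<\frac12$ and $0<\lambda<1$. Then $\frac12<\lambda_1<\lambda_2$ and $I_c(\mathcal N_{\lambda,p})=\max_xF(x)$. Moreover:*

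1. *If $\lambda\le\lambda_1$, then $\mathcal Q(\mathcal N_{\lambda,p})=1-\lambda(2-h(p))$.*
2. *If $\lambda_1<\lambda\le\lambda_2$, then $\mathcal Q(\mathcal N_{\lambda,p})=\max_xF(x)>F(\frac12)$. In this region $\mathcal Q(\overline{\mathcal N}_{\lambda,p})>0$ and $\mathcal P(\mathcal N_{\lambda,p})>\mathcal Q(\mathcal N_{\lambda,p})$.*
3. *If $\lambda>\lambda_2$, then $\mathcal Q_{ss}(\mathcal N_{\lambda,p})>I_c(\mathcal N_{\lambda,p})$.*
4. *For every $\lambda$, the dephrasure channel has $\mathcal Q_{ss}(\overline{\mathcal N}_{\lambda,p})=\max_xF(x)-F(\frac12)$.*

In the second region, criteria that force the environment to have zero capacity cannot apply. No simulation by a degradable channel gives a tight bound either, since it would also bound $\mathcal P$. For example, at $p=0.1$ and $\lambda=0.65$ the capacity is about $0.027$. The bounds of [17] place it between about $0.005$ and $0.35$.

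Theorem 3 also settles the quantum capacity along the path $\lambda=\frac12+p$, on which [17] found a discrete sequence of channels with opposite one-way and two-way behaviour. On this path $\lambda/\lambda_1=1-2p^2+4p^3\le1$, so $\mathcal Q=(\frac12+p)h(p)-2p$. This increases throughout $0<p\le\frac1{17}$, while the two-way capacity $1-\lambda$ [17] decreases.

**Superadditivity at high noise.—** The formula $\mathcal Q=\max F$ does not extend to all parameters.

**Theorem 4.** *Fix $0<p<\frac12$ and let $\gamma=(1-2p)\ln\frac{1-p}{p}$. As $\varepsilon=1-\lambda\to0$,*

$$
I_c(\mathcal N_{\lambda,p})=e^{-(\gamma+o(1))/\varepsilon},\qquad
\mathcal Q(\mathcal N_{\lambda,p})\ge e^{-(\gamma\ln2+o(1))/\varepsilon}.
$$

*Both $\mathcal Q_{ss}(\mathcal N_{\lambda,p})$ and $\mathcal P(\mathcal N_{\lambda,p})$ are $\Theta(\varepsilon^2)$.*

Since $\ln 2<1$, the ratio $\mathcal Q/I_c$ grows exponentially in $1/\varepsilon$. Together with part 4 of Theorem 3, the first estimate also shows that the capacity of the dephrasure channel exceeds its hashing rate by at most $e^{-(\gamma+o(1))/\varepsilon}$, where $\varepsilon$ is the erasure probability.

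## Discussion

In these two families, symmetric side channels play the role of the auxiliary variable $U$ in (3). A classical sender can confuse Eve by adding private noise to the input. A quantum sender has to put the purification of that noise somewhere, and a symmetric channel carries it at no cost. When Bob is more capable, added noise is useless, and so are side channels and entangled inputs.

This source of additivity differs from the one at low noise. The low-noise depolarizing channel has one-letter capacity, yet gains from an antidegradable partner [11]. The channels in Theorem 2 gain from no such partner. Their noise can be high and their coherent information need not be concave.

Reference [17] describes the coherent information of $\mathcal N_{\lambda,p}$ as superadditive in the regime $\lambda>\frac12$. Our results show that it is additive up to $\lambda_2$ and superadditive near $\lambda=1$. We do not determine where unassisted superadditivity begins, nor the value of $\mathcal Q$ for $\lambda>\lambda_2$. For the unassisted dephrasure channel we obtain bounds only.

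The proof uses a property of *pairs* of quantum states. It does not cover larger input alphabets in general, or direct sums that combine the two types.

## Methods

**Proof sketch of the correspondence.** Frenkel's formula [22] expresses a relative entropy through the trace norms of linear combinations of its two arguments. A pair of quantum states can therefore be replaced by a classical pair with the same trace norms, a viewpoint developed in [23, 24]. SI A records the classical pair as a probability measure on $[0,1]$.

The main step is the identity of SI B. If a system $S$ and its complement $S^c$ together purify the channel input, then

$$
H(BS)-H(ES)=\int F\,d\mu_S-\int F\,d\mu_{S^c}.
$$

Enlarging $S$ spreads out the measure $\mu_S$, just as conditioning spreads out a classical posterior. This gives the bound $C_s$ for arbitrary side information. The usual telescoping argument [14, 15] extends it to many uses (SI C). An explicit input state attains it (SI D).

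**Proof sketch of the explicit results.** Theorem 3 follows from the shape of (4), which is familiar from comparisons of binary erasure and binary symmetric channels [25] (SI E).

For Theorem 4, Alice places slightly more than $(\ln2)/\varepsilon$ copies of $|-\rangle$ among many copies of $|+\rangle$. With probability above one half, at least one passes through a noiseless branch. Its position then carries more information than Eve obtains from all the others. A random code has fidelity above one half, which gives positive coherent information (SI F). A related use of fluctuations appears in [11].

# Supplemental Information

## A. A classical model for a pair of quantum states

We use $H(\omega)=-\mathrm{Tr}\,\omega\log\omega$ and $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ also for unnormalized positive operators. For $u,v\ge0$, put

$$
\phi(u,v)=-u\log\frac{u}{u+v}-v\log\frac{v}{u+v}.
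$$

**Fact 5** ([22], in the form given in [23]). *For states $\rho,\sigma$,*

$$
D(\rho\|\sigma)\ln2=\int_1^\infty\Big[\frac{\mathrm{Tr}(\rho-t\sigma)_+}{t}+\frac{\mathrm{Tr}(\sigma-t\rho)_+}{t^2}\Big]dt.
$$

**Lemma 6.** *Let $\omega_0,\omega_1\ge0$ with $\mathrm{Tr}(\omega_0+\omega_1)=1$. There is a unique probability measure $\mu$ on $[0,1]$ such that*

$$
\|\alpha\omega_0+\beta\omega_1\|_1=\int|\alpha(1-x)+\beta x|\,d\mu(x)\qquad(\alpha,\beta\in\mathbb R).\tag{5}
$$

*Its mean is $\mathrm{Tr}\,\omega_1$, and it has the following properties.*

*(a) If $\omega_i=\sum_y\Pr(i,y)|y\rangle\langle y|$, then $\mu$ is the distribution of the posterior $\Pr(i=1|y)$.*

*(b) If $\mu'$ belongs to the image of the pair under a channel, then $\int f\,d\mu'\le\int f\,d\mu$ for every continuous convex $f$.*

*(c) For $\alpha,\beta\ge0$,*

$$
H(\alpha\omega_0)+H(\beta\omega_1)-H(\alpha\omega_0+\beta\omega_1)=\int\phi\big(\alpha(1-x),\beta x\big)\,d\mu(x).
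$$

*Proof.* Let $c=\mathrm{Tr}\,\omega_1$ and $\tau(t)=\|\omega_1-t(\omega_0+\omega_1)\|_1$. This function is convex. It equals $c-t$ for $t\le0$ and $t-c$ for $t\ge1$. Hence its distributional derivative $\mu=\tau''/2$ is a probability measure on $[0,1]$.

Let $\bar x$ be the mean of $\mu$. The function $\int|x-t|\,d\mu(x)-\tau(t)$ is affine. It equals $\bar x-c$ for $t\le0$ and $c-\bar x$ for $t\ge1$, so it vanishes and $\bar x=c$. Multiplying by $|\beta-\alpha|$ at $t=\alpha/(\alpha-\beta)$ gives (5), and the case $\alpha=\beta$ is immediate. Conversely, (5) forces $\mu=\tau''/2$. Uniqueness gives (a).

A channel preserves $c$ and does not increase $\tau(t)$. Every continuous convex function on $[0,1]$ is a uniform limit of functions of the form "affine plus a non-negative combination of $|x-t|$". This proves (b).

For (c), let $\rho$ and $\sigma$ be non-negative combinations of $\omega_0,\omega_1$. Let $u(x)$ and $v(x)$ be the same combinations of $1-x$ and $x$. Since $\mathrm{Tr}\,G_+=\frac12(\|G\|_1+\mathrm{Tr}\,G)$ for Hermitian $G$, equation (5) gives

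$$
\mathrm{Tr}(\rho-t\sigma)_+=\int(u-tv)_+\,d\mu,
$$

and likewise with the roles exchanged. We also have the scalar identity

$$
\int_1^\infty\Big[\frac{(u-tv)_+}{t}+\frac{(v-tu)_+}{t^2}\Big]dt=u\ln\frac uv-u+v.
$$

If $\rho$ and $\sigma$ are normalized, Fact 5 and Tonelli's theorem now give $D(\rho\|\sigma)=\int u\log(u/v)\,d\mu$. Rescaling extends this to the unnormalized case. Finally, with $\sigma=\alpha\omega_0+\beta\omega_1$, the left side of (c) is $-D(\alpha\omega_0\|\sigma)-D(\beta\omega_1\|\sigma)$. ∎

By (5), $\mu$ is unchanged if both operators are conjugated by the same unitary or tensored with the same state.

## B. The entropy difference is an average of $F$

Let $s_m=1$ for $m\in\mathcal M_B$ and $s_m=-1$ for $m\in\mathcal M_E$. The definitions give

$$
\begin{aligned}
\text{type I:}\quad F(x)&=\sum_k a_k[h(x*p_k)-h(p_k)]-\sum_l b_l[h(x*q_l)-h(q_l)],\\
\text{type II:}\quad F(x)&=\sum_m s_m\,\phi\big(w(m|0)(1-x),\,w(m|1)x\big).
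\end{aligned}\tag{6}
$$

For a state $\rho_{AS}$ of the input and any other system $S$, let $\mu_S$ be the measure that Lemma 6 assigns to the pair

$$
\begin{aligned}
\text{type I:}\quad&\omega_0^S=\tfrac12\rho_{AS},\qquad \omega_1^S=\tfrac12\sigma_z\rho_{AS}\sigma_z,\\
\text{type II:}\quad&\omega_i^S=\langle i|_A\,\rho_{AS}\,|i\rangle_A.
\end{aligned}
$$

For any further system $R$, the pair for $S$ is the partial trace of the pair for $RS$. Lemma 6(b) therefore gives

$$
\int f\,d\mu_S\le\int f\,d\mu_{RS}\qquad\text{for continuous convex }f.\tag{7}
$$

**Proposition 7.** *For a channel of type I or II and any pure state on $ASS^c$,*

$$
H(BS)-H(ES)=\int F\,d\mu_S-\int F\,d\mu_{S^c}.
$$

*Proof for type I.* Conjugation by $\sigma_z$ exchanges $\omega_0^S$ and $\omega_1^S$, so $\mu_S$ is invariant under $x\mapsto1-x$. Apply Lemma 6(c) with $\alpha=2(1-p)$ and $\beta=2p$. Its left side is $h(p)+H(\rho_{AS})-H(\mathcal D_p(\rho_{AS}))$. After symmetrization, its integrand is

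$$
\phi\big((1-p)(1-x),px\big)+\phi\big((1-p)x,p(1-x)\big)=h(p)+h(x)-h(x*p).
$$

Subtracting the same identity at $p=\frac12$ gives

$$
H(\mathcal D_p(\rho_{AS}))=H(\mathcal D_{1/2}(\rho_{AS}))+\int[h(x*p)-1]\,d\mu_S(x).\tag{8}
$$

The first term on the right is the same for $S$ and $S^c$, because measuring $\sigma_z$ on $A$ leaves $SS^c$ in a pure state.

In a branch $\mathcal D_p$ the state on $BESS^c$ is pure, so $H(ES)=H(BS^c)$. By (8), this branch has

$$
H(BS)-H(ES)=\int h(x*p)\,d(\mu_S-\mu_{S^c}).
$$

A branch $\overline{\mathcal D}_p$ exchanges Bob and Eve, which reverses the sign. Both parties hold the branch label, so its entropy cancels. Averaging over the branches and using (6) proves the claim, since constants integrate to zero against $\mu_S-\mu_{S^c}$.

*Proof for type II.* After $K_m$ is applied, the unnormalized state on $ASS^c$ is pure. Its marginal on $S$ is

$$
\theta_m^S=w(m|0)\,\omega_0^S+w(m|1)\,\omega_1^S,
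$$

and its marginal on $AS$ has the same non-zero spectrum as $\theta_m^{S^c}$. Summing over the orthogonal blocks gives

$$
H(BS)-H(ES)=\sum_m s_m\,[H(\theta_m^{S^c})-H(\theta_m^S)].
$$

For each $i$, the operators $\omega_i^S$ and $\omega_i^{S^c}$ are marginals of one pure vector, and so have the same non-zero spectrum. Lemma 6(c) then gives

$$
H(\theta_m^{S^c})-H(\theta_m^S)=\int\phi\big(w(m|0)(1-x),\,w(m|1)x\big)\,d(\mu_S-\mu_{S^c}).
$$

The claim follows from (6). ∎

## C. Upper bounds

**Lemma 8.** *For a channel of type I or II and any state on $RAS$,*

$$
I(R;BS)-I(R;ES)\le2C_s.
$$

*Proof.* Let $S'$ purify the state. The left side equals $[H(BS)-H(ES)]-[H(BRS)-H(ERS)]$. Applying Proposition 7 to each bracket and regrouping gives

$$
\int F\,d(\mu_S-\mu_{RS})+\int F\,d(\mu_{S'}-\mu_{RS'}).
$$

By (3), $\check F\le F\le\check F+C_s$. The envelope $\check F$ is continuous and convex, so (7) gives

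$$
\int F\,d\mu_S\le C_s+\int\check F\,d\mu_S\le C_s+\int\check F\,d\mu_{RS}\le C_s+\int F\,d\mu_{RS}.
$$

The same holds with $S'$ in place of $S$. ∎

**Proposition 9.** *Let each of $\mathcal N_1,\dots,\mathcal N_n$ be of type I or II, and let $\mathcal A$ be antidegradable. Then*

$$
I_c(\mathcal N_1\otimes\cdots\otimes\mathcal N_n\otimes\mathcal A)\le\sum_iC_s(\mathcal N_i).
$$

*Moreover, $\mathcal P(\mathcal N_i)\le2C_s(\mathcal N_i)$.*

*Proof.* Let $R$ purify an input. Let $T$ and $T'$ be the output and environment of $\mathcal A$. The global state is pure and $T$ can be simulated from $T'$, so

$$
2I_c=I(R;B^nT)-I(R;E^nT')\le I(R;B^nT')-I(R;E^nT').
$$

With $S_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_nT'$, the right side telescopes to

$$
\sum_i\,[I(R;B_iS_i)-I(R;E_iS_i)].
$$

Apply Lemma 8 to the state on $RA_iS_i$ obtained by dilating every channel except the $i$th. This proves the first claim. For the second, use the same telescoping sum on copies of one channel, with $R=U$ classical and $T'$ trivial. ∎

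## D. Achievability and proofs of Theorems 1 and 2

**Proposition 10.** *For type I, $I_c(\mathcal N\otimes\mathcal S_4)\ge C_s$. For type II, $\sup_dI_c(\mathcal N\otimes\mathcal S_d)\ge C_s$.*

*Proof.* We may assume $C_s>0$. In one dimension a convex envelope is attained by two points. Hence there are $x_0<x<x_1$ and probabilities $r_0,r_1$ with

$$
x=r_0x_0+r_1x_1,\qquad C_s=F(x)-r_0F(x_0)-r_1F(x_1).\tag{9}
$$

Take a pure state on $RAT_1T_2$, and send $A$ through $\mathcal N$ and $T_1T_2$ through $\mathcal S_d$. By Proposition 7, the coherent information is

$$
\begin{aligned}
&\tfrac12[H(BT_1)-H(ET_2)]+\tfrac12[H(BT_2)-H(ET_1)]\\
&\qquad=\tfrac12\sum_{a=1,2}\int F\,d(\mu_{T_a}-\mu_{RT_a}).
\end{aligned}\tag{10}
$$

Both states below treat the two indices alike, so it suffices to evaluate the term $a=1$.

*Type I.* Let $\nu(u,1)=r_ux_u$ and $\nu(u,0)=r_u(1-x_u)$. Choose

$$
\sum_{u_1,u_2,k_1,k_2}\sqrt{\nu(u_1,k_1)\nu(u_2,k_2)}\;|e_{k_1+k_2}\rangle_A\,|u_1u_2\rangle_R\,|u_1k_1\rangle_{T_1}|u_2k_2\rangle_{T_2},
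$$

where all indices are bits and addition is modulo two. Apply $\sigma_z^{k_1}$ to $A$, controlled by $T_1$. This unitary commutes with $\sigma_z$, so it changes neither $\mu_{T_1}$ nor $\mu_{RT_1}$.

Up to tensor factors that do not involve $A$, the marginals on $AT_1$ and $ART_1$ are now $\rho_x$ and $\sum_ur_u\,\rho_{x_u}\otimes|u\rangle\langle u|$. Lemma 6(a) gives

$$
\mu_{T_1}=\tfrac12(\delta_x+\delta_{1-x}),\qquad \mu_{RT_1}=\sum_u\tfrac{r_u}2(\delta_{x_u}+\delta_{1-x_u}).
$$

For type I, $F$ is symmetric about $\frac12$. Thus (10) equals (9).

*Type II.* Define the following numbers in $[0,1)$:

$$
\alpha=\frac{x_0(1-x)}{(1-x_0)x},\qquad\beta=\frac{x(1-x_1)}{(1-x)x_1}.
$$

Let $\nu$ be the distribution on $\{-L,\dots,L\}$ proportional to $\alpha^{|k|}$ for $k\le0$ and to $\beta^k$ for $k\ge0$, with $0^0=1$. Let $X$ be a bit with $\Pr(X=1)=x$, and choose

$$
\sum_{i,k_1,k_2}\sqrt{\Pr(X=i)\,\nu(k_1)\nu(k_2)}\;|i\rangle_A\,|i+k_1+k_2\rangle_R\,|k_1\rangle_{T_1}|k_2\rangle_{T_2}.
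$$

Here $R$ is a cyclic register large enough to distinguish all the sums.

Given $i$, the state of $T_1$ is $\mathrm{diag}[\nu]$, so $\mu_{T_1}=\delta_x$. Subtracting $k_1$ from $R$ is a unitary on $RT_1$ that decouples $T_1$. By Lemma 6(a), $\mu_{RT_1}$ is the distribution of the posterior of $X$ given $X+K$, where $K\sim\nu$ is independent of $X$.

Among outcomes of positive probability, this posterior is $x_0$ for $-L<X+K\le0$ and $x_1$ for $1\le X+K\le L$. The two remaining outcomes have vanishing probability as $L\to\infty$. The mean is always $x$, so $\mu_{RT_1}\to r_0\delta_{x_0}+r_1\delta_{x_1}$. Thus (10) tends to (9). ∎

*Proof of Theorem 1.* Symmetric channels and their tensor powers are antidegradable. Propositions 9 and 10 therefore give every assertion except $C_s\le\mathcal P$. That inequality follows by using the ensemble $\{\rho_{x_u}\}$ from an optimizer of (3). ∎

*Proof of Theorem 2.* We have $F(0)=F(1)=0$. If $F\ge0$, then $\check F=0$, and

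$$
\max F\le I_c(\mathcal N)\le\mathcal Q(\mathcal N)\le C_s=\max F.
$$

For tensor products, product inputs give the lower bound and Proposition 9 gives the upper bound. ∎

## E. Proof of Theorem 3

Write $\kappa=(1-2p)^2\in(0,1)$. A qubit state with $4\det\rho=d$ has entropy

$$
\eta(d)=1-\frac1{\ln2}\sum_{k\ge1}\frac{(1-d)^k}{2k(2k-1)}.
$$

This function is strictly concave, with $\eta(0)=0$ and $\eta(1)=1$. Hence $h(p)=\eta(1-\kappa)>1-\kappa$, which gives $\frac12<\lambda_1<\lambda_2$.

*One channel use.* For an arbitrary input, put $b=(1-\kappa)[1-(\mathrm{Tr}\,\rho\sigma_z)^2]$. Direct calculation gives $4\det\overline{\mathcal D}_p(\rho)=b$ and $4\det\mathcal D_p(\rho)=b+\kappa d$. Therefore

$$
I_c(\mathcal N_{\lambda,p},\rho)=(1-\lambda)\eta(d)-\lambda[\eta(b+\kappa d)-\eta(b)].\tag{11}
$$

For fixed $d$, concavity shows that this is largest at $b=1-\kappa$. That value is attained by $\rho_x$ with $4x(1-x)=d$. Hence $I_c(\mathcal N_{\lambda,p})=\max F$.

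*The shape of $F$.* With $u=(1-2x)^2$,

$$
F''(x)=\frac{4}{(1-u)\ln2}\Big[\lambda\kappa\,\frac{1-u}{1-\kappa u}-(1-\lambda)\Big].\tag{12}
$$

As $x$ goes from $0$ to $\frac12$, the bracket increases strictly from $-(1-\lambda)$ to $\lambda/\lambda_1-1$. Also $F(x)=F(1-x)$, $F'(0^+)=+\infty$ and $F'(\frac12)=0$.

If $\lambda\le\lambda_1$, then $F$ is concave and non-negative, with its maximum at $\frac12$. Theorem 2 gives part 1.

If $\lambda>\lambda_1$, then on $(0,\frac12]$ the derivative $F'$ first decreases and then increases to zero. So there is an $x_*\in(0,\frac12)$ such that $F$ is increasing and concave on $[0,x_*]$, and strictly decreasing on $[x_*,\frac12]$. In particular, $F\ge0$ exactly when $F(\frac12)\ge0$, that is, when $\lambda\le\lambda_2$. Theorem 2 gives the capacity in part 2.

*The other claims in part 2.* For $\sigma_t=\mathrm{diag}[1-t,t]$, equation (11) gives

$$
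I_c(\mathcal N_{\lambda,p},\sigma_t)=(1-\lambda/\lambda_1)\,t\log(1/t)+O(t).
$$

This is negative for small $t>0$. The complement therefore has positive coherent information, as found in [18].

We now follow an ensemble argument of [5]. Since $\rho_{x_*}$ has full rank, it is a mixture of $\sigma_t$, with some weight $\delta>0$, and of pure states. Pure states have zero coherent information, so this ensemble has

$$
I(U;B)-I(U;E)=F(x_*)-\delta\,I_c(\mathcal N_{\lambda,p},\sigma_t)>F(x_*).
$$

Hence $\mathcal P>\mathcal Q$.

*Part 3.* Here $F(\frac12)<0$, so $\check F(x_*)\le(1-2x_*)F(0)+2x_*F(\frac12)<0$. By (3), $C_s>F(x_*)$, and Theorem 1 applies.

*Part 4.* The complement is of type I with function $-F$. Its secrecy capacity is $\max(\hat F-F)$, where $\hat F$ is the least concave function above $F$. For $\lambda\le\lambda_1$ this is zero, as is $\max F-F(\frac12)$. For $\lambda>\lambda_1$, the envelope $\hat F$ equals $F(x_*)$ on $[x_*,1-x_*]$ and equals $F$ elsewhere. The largest difference is then $F(x_*)-F(\frac12)$. ∎

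## F. Proof of Theorem 4

### 1. The coherent information

The function $g(x)=[h(x*p)-h(p)]\ln2$ is concave and strictly increasing on $[0,\frac12]$, with $g(0)=0$ and $g'(0)=\gamma$. For $c>0$,

$$
\max_x\,[\varepsilon h(x)\ln2-cx]=\varepsilon\ln(1+e^{-c/\varepsilon}).
$$

Since $g(x)\le\gamma x$, taking $c=\lambda\gamma$ gives a lower bound on $(\max F)\ln2$.

For any $0<\gamma'<\gamma$, we have $g(x)\ge\gamma'x$ on some interval $[0,x']$. For small $\varepsilon$, $F$ is negative on $[x',\frac12]$. Taking $c=\lambda\gamma'$ then gives an upper bound. Hence $\varepsilon\ln I_c\to-\gamma$.

### 2. The assisted and private capacities

By Theorem 1, it suffices to show that $C_s=\Theta(\varepsilon^2)$.

Let $U$ be a uniform bit. Let $X=0$ if $U=0$, and let $X$ be Bernoulli with parameter $2x$ if $U=1$. The event $X=1$ reveals $U$, so $h(x)-\frac12h(2x)=I(U;X)\ge x$. The second derivative of $h(x*p)$ is bounded in modulus by a constant $2c_p$. Hence

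$$
C_s\ge F(x)-\tfrac12F(2x)\ge\varepsilon x-c_px^2.
$$

Taking $x=\varepsilon/(2c_p)$ gives $C_s\ge\varepsilon^2/(4c_p)$ for small $\varepsilon$.

For the upper bound, let $a=\varepsilon/(2\lambda\kappa)$, which is below $\frac12$ for small $\varepsilon$. By (12), $F''(t)$ can be negative on $(0,\frac12]$ only if $t<a$. There $-F''(t)\le2\varepsilon/(t\ln2)$. Define

$$
G(x)=\int_0^a\min\{x,1-x,t\}\,(-F''(t))_+\,dt.
$$

Then $F-G$ is convex and $0\le G\le2\varepsilon a/\ln2$. Thus $\check F\ge F-G$, and $C_s\le\varepsilon^2/(\lambda\kappa\ln2)$.

### 3. The quantum capacity

**Fact 11** [26]. *Let $\mathcal L$ be a trace non-increasing completely positive map with $\ell$ Kraus operators, and let $\pi$ be its maximally mixed input. For a Haar-random code subspace of dimension $M$, the optimal entanglement fidelity after decoding has expectation at least*

$$
\mathrm{Tr}\,\mathcal L(\pi)-\sqrt{M\ell}\,\|\mathcal L(\pi)\|_2.
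$$

Fix $\delta>0$. Put $\xi=(1-e^{-\delta})/6$ and choose an integer $M$ with $\xi\log M\ge1$. Define

$$
j=\Big\lceil\frac{\ln2+\delta}{\varepsilon}\Big\rceil,\quad
b=(1-2p+\delta)j,\quad
\theta=e^{\delta}\,\frac{1-p}{p},\quad
n=\Big\lceil\frac{2M(2j+1)\theta^{b}}{\varepsilon\xi^2}\Big\rceil.
$$

Restrict $\mathcal N_{\lambda,p}^{\otimes n}$ to the span of the signal strings $|e_v\rangle$ of Hamming weight $j$. Let $J$ be the random set of noiseless positions, and put $t=|J|$ and $n'=n-t$. Given $J$, the dilation acts as

$$
|e_v\rangle\mapsto\sum_{s\in\{0,1\}^{n'}}\sqrt{p^{|s|}(1-p)^{n'-|s|}}\;|v_J,s\rangle_B\,|v_{J^c}+s\rangle_E,
$$

with addition modulo two. Eve's strings $y=v_{J^c}+s$ index the Kraus operators. Bob measures $k=|v_J|$ and $r=|s|$. Call his record $(J,k,r)$ *good* if

$$
k\ge1,\qquad t\ge\varepsilon n/2,\qquad r\ge1,\qquad 1\le\frac{n'-r}{r}\le\theta.
$$

For a good record, let $\mathcal L_{J,k,r}$ be the corresponding branch of the channel, keeping only the Kraus operators with $|y|-r\le b$.

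*Total weight.* For the maximally mixed input, $v$ is uniform among strings of weight $j$, and

$$
\Pr(k\ge1)=1-(1-\varepsilon)^j\ge\tfrac12+3\xi.
$$

The other conditions on a good record hold with probability tending to one as $\varepsilon\to0$, by the law of large numbers. The difference $|y|-r$ is a sum of $j$ independent variables in $\{-1,0,1\}$, each with mean $\lambda(1-2p)$. So it is at most $b$ with probability tending to one. For small $\varepsilon$ we obtain

$$
\sum_{\text{good}}\mathrm{Tr}\,\mathcal L_{J,k,r}(\pi)\ge\tfrac12+2\xi.\tag{13}
$$

*Error term.* A non-zero Kraus operator has $\big||y|-r\big|\le j$. For a good record and $|y|-r\le b$, we have $\binom{n'}{|y|}\le\theta^b\binom{n'}{r}$. The number of Kraus operators therefore satisfies

$$
\ell\le(2j+1)\,\theta^b\binom{n'}{r}.
$$

Before any Kraus operators are discarded, Bob's output given the record is uniform on $\binom tk\binom{n'}r$ strings. Discarding operators can only reduce its Hilbert–Schmidt norm. Since $1\le k\le j<t$, we have $\binom tk\ge t$. Hence

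$$
\sqrt{M\ell}\,\|\mathcal L_{J,k,r}(\pi)\|_2\le\Pr(J,k,r)\sqrt{\frac{M(2j+1)\theta^b}{t}}\le\xi\Pr(J,k,r).\tag{14}
$$

*Conclusion.* Bob may choose his decoder according to the record. Discarded Kraus operators and the remaining records contribute non-negatively to the entanglement fidelity. Summing Fact 11 over the good records and using (13) and (14), we find one code of dimension $M$ with entanglement fidelity $f\ge\frac12+\xi$.

Neither decoding nor twirling increases the coherent information of a state. Twirling the decoded state to an isotropic state gives

$$
I_c(\mathcal N_{\lambda,p}^{\otimes n})\ge\log M-h(f)-(1-f)\log(M^2-1)\ge2\xi\log M-1\ge1.
$$

Thus $\mathcal Q(\mathcal N_{\lambda,p})\ge1/n$. Finally,

$$
\lim_{\varepsilon\to0}\varepsilon\ln n=(\ln2+\delta)(1-2p+\delta)\Big(\ln\frac{1-p}{p}+\delta\Big).
$$

Letting $\delta\to0$ gives $\mathcal Q(\mathcal N_{\lambda,p})\ge e^{-(\gamma\ln2+o(1))/\varepsilon}$. ∎
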